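# A tight approximation bound for facility location with hard capacities on several resources

Claude

*Autonomous unpublished manuscript*

**Abstract** We study metric facility location when divisible demands consume several resources and each facility has a hard capacity in every resource. The capacity vectors are multiples of one another. Let Δ be the ratio between the largest and the smallest amount of demand that can fill a facility; the classical capacitated problem has Δ = 1. We give a deterministic $O(\sqrt\Delta)$-approximation that violates no capacity, for any number of resources. With $d$ resources and shipping costs proportional to the size of a demand, the ratio is $O(\sqrt d)$. When the number of resources is part of the input, we prove a matching NP-hardness bound of $\Omega(\sqrt\Delta)$, even for uniform capacities. If Δ is unrestricted, one resource still admits a constant factor, while two resources admit none unless P = NP. If capacities may be exceeded by a factor $1+\epsilon$, the ratio $O(1/\epsilon)$ is achievable for every Δ, and a polynomial dependence on $1/\epsilon$ is necessary unless P = NP.

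**Keywords** Facility location · Hard capacities · Multiple resources · Approximation algorithms · Hardness of approximation

**Mathematics Subject Classification** 90B80 · 68W25 · 68Q17 · 90C27

## 1 Introduction

An instance of capacitated facility location consists of clients $C$ and candidate facilities $F$ in a metric space. Facility $i$ can be opened at most once, at cost $f_i$, and can then serve a limited amount of demand. Shipping a unit of demand from client $j$ to facility $i$ costs their distance $c_{ij}$. The aim is to minimize the facility cost plus the service cost.

For uniform capacities, Korupolu et al. [16] and Chudak and Williamson [8] showed that local search with add, delete and swap moves achieves a constant factor. Aggarwal et al. [3] determined that this factor is exactly 3. For non-uniform capacities, Pál et al. [18] gave the first constant, and Bansal et al. [6] obtained 5. An et al. [4] gave the first constant-factor algorithm based on a linear program, and Kao [15] improved it. Recent work treats outliers [9] and restrictions on which clients may share a facility [12].

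In the classical model a single number describes a client. It determines both the room that the client occupies and the cost of shipping it. But a warehouse limits weight as well as volume, and a server limits memory as well as processing time. We ask how much of the constant-factor theory survives when demands are vectors. We assume that demand is divisible, since otherwise even feasibility is NP-hard. We also assume that the capacity vectors are multiples of one another, since arbitrary vectors encode set cover with no help from the metric.

The answer depends on one parameter. Call a facility full when some resource is exhausted. The *spread* Δ is the ratio between the largest and the smallest amount of demand that makes a facility full. In the setting of [3], a facility accepts any $U$ clients and no more. Here it accepts any $U$ units of demand and never more than $\Delta U$, and between these limits it obeys an arbitrary system of packing constraints.

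We show that the best possible approximation ratio is $\Theta(\sqrt\Delta)$, unless P = NP. The upper bound holds for any number of resources and for non-uniform sizes. The lower bound holds for uniform capacities, with the number of resources part of the input. More precisely, one can lose a factor $O(a)$ on the facility cost and $O(b)$ on the service cost whenever $ab\ge\Delta$, and this whole trade-off is tight up to constants. If there are $d$ resources and shipping costs are proportional to the $\ell_q$-norm of the resource vector, for any $q\ge1$, then $\Delta\le d$. We know of no earlier constant-factor algorithm without capacity violation for this case, even for $d=2$. Our constants are large, and for Δ = 1 they do not improve on [3, 6].

We also determine when a constant factor is possible with no bound on Δ. It is possible for one resource, even if shipping costs are unrelated to the room that clients occupy. For two resources it is NP-hard, even with uniform capacities.

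The analyses in [3, 8] decompose the difference of two assignments into paths, along which each client displaces one other. With two resources this decomposition fails. Admitting a client with requirement $(1,1)$ may displace one with $(1,0)$ and another with $(0,1)$, so that two new facilities are useful only together. We work with prices instead. We take the dual solution of an auxiliary assignment problem and multiply it by a cut-off function. This function vanishes at certain facilities of an unknown solution and varies slowly relative to the prices. Multiplying prices by a scalar respects every packing constraint at once, which is why the number of resources plays no role. The outcome is a lower bound on the service cost that is linear in the unknown set of facilities.

Several other ingredients are known. Rounding inside the ellipsoid method is due to Carr et al. [7]. An et al. [4] applied it to facility location, treating large and small fractional openings separately, as we do. Dai and Li [10] generate cuts for capacitated $k$-median by solving local instances. Our rounding combines the dual ascent of Jain and Vazirani [14], pruned in an ordered fashion as by Shmoys et al. [20], with pipage steps [2]. The lower bounds use a Label Cover gadget in the style of Lund and Yannakakis [17].

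## 2 Preliminaries

Distances $c$ satisfy the triangle inequality on $F\cup C$, and points may coincide. Client $j$ has demand $w_j>0$. Each unit of it consumes $p_{rj}\ge0$ of resource $r\in\{1,\dots,d\}$, and every client consumes some resource. We choose units so that facility $i$ has the same amount $u_i>0$ of every resource, and we call $u_i$ its *size*. All data are rational, and we assume that the instance is feasible.

A *load* is a vector $z\in\mathbb R_+^C$. Write
$$|z|=\sum_j z_j,\qquad \|z\|=\max_r\sum_j p_{rj}z_j .$$
The function $\|\cdot\|$ is monotone, homogeneous and subadditive. The spread Δ is the ratio between the maximum and the minimum of $|z|$ over loads with $\|z\|=1$; it can be computed by linear programming. After scaling so that $\max p_{rj}=1$, we have
$$|z|/\Delta\le\|z\|\le|z|. \tag{1}$$
If all vectors $(p_{rj})_r$ have $\ell_q$-norm 1, then $p_{rj}\le1\le\sum_r p_{rj}$. Hence $|z|/d\le\|z\|\le|z|$, and so $\Delta\le d$.

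An *assignment* gives each facility $i$ a load $x_i=(x_{ij})_j$, with $\sum_i x_{ij}=w_j$ for every $j$. For $S\subseteq F$, let $\mathrm{sc}(S)$ be the minimum of $\sum c_{ij}x_{ij}$ over assignments that use only $S$ and satisfy $\|x_i\|\le u_i$. This is a linear program, and $\mathrm{sc}(S)=\infty$ if it is infeasible. Let $f(S)=\sum_{i\in S}f_i$ and $\mathrm{cost}(S)=f(S)+\mathrm{sc}(S)$. As in [3], $S$ is an *$(a,b)$-approximation* if $\mathrm{cost}(S)\le a f(O)+b\,\mathrm{sc}(O)$; we require this for every $O\subseteq F$.

**Theorem 1** *There is a deterministic polynomial-time algorithm that, given $a,b\ge1$ with $ab\ge\Delta$, finds an $(O(a),O(b))$-approximation. The hidden constants are absolute. In particular, there is an $O(\sqrt\Delta)$-approximation algorithm.*

**Theorem 2** *Fix integers $a,b\ge1$, and let the number of resources be part of the input. Finding an $(a,b)$-approximation is NP-hard on instances with $\Delta\le2048ab$, equal sizes, and all distances in $\{0,1\}$.*

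The remaining two theorems place no bound on Δ.

**Theorem 3** *(i) For $d=1$ there is a polynomial-time constant-factor approximation algorithm. (ii) For $d=2$, approximation within any constant factor is NP-hard, even with equal sizes.*

**Theorem 4** *Let $0<\epsilon\le1$, and let* OPT *be the optimum with exact capacities. (i) A solution with $\|x_i\|\le(1+\epsilon)u_i$ and cost at most $\max(26,\,8+8/\epsilon)\,\mathrm{OPT}$ can be found in polynomial time. (ii) There is a constant $\gamma>0$ such that, for every sufficiently small fixed $\epsilon$, finding such a solution of cost at most $\epsilon^{-\gamma}\,\mathrm{OPT}$ is NP-hard when the number of resources is part of the input.*

For $y\in\mathbb R_+^F$ write $y(Q)=\sum_{i\in Q}y_i$, and let $\mathbf 1_O$ be the indicator vector of $O$. An *$(a,b)$-rounding* is a polynomial-time procedure that takes a rational $y\ge0$ and returns a set $S$ and an affine, coordinatewise non-increasing function $\Psi$ with
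$$f(S)\le a\,(f\cdot y),\qquad \mathrm{sc}(S)\le b\,\Psi(y),\qquad \Psi(\mathbf 1_O)\le\mathrm{sc}(O)\ \text{ for all }O\subseteq F .$$

**Lemma 1** *An $(a,b)$-rounding yields a polynomial-time $(6a,6b)$-approximation algorithm.*

*Proof* Let $O$ minimize $af(O)+b\,\mathrm{sc}(O)$. If the minimum is zero, opening all facilities of cost zero is optimal. Otherwise, by trying polynomially many powers of two, we may assume that we know a number $\Phi$ between the minimum and twice the minimum.

Run the ellipsoid method [13] on $[0,2]^F$. At a query point $y$ in this cube, call the rounding and test whether $a(f\cdot y)\le2\Phi$ and $b\Psi(y)\le\Phi$. If both hold, then $\mathrm{cost}(S)\le3\Phi$ and we stop. Otherwise use the violated inequality as a cut.

Choose $\eta\in(0,1]$ of polynomial bit length with $\eta a f(F)\le\Phi$. Every cut is satisfied by the whole box $\{y':\mathbf 1_O\le y'\le\mathbf 1_O+\eta\mathbf 1\}$. This box has volume $\eta^{|F|}$, so the method stops after polynomially many queries. □

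For Theorems 1 and 3(i) we add a *reserve facility* $i_0$. It has cost zero, size $\sum_j w_j$, and distance $\Lambda$ from all other points. By (1) it can hold the entire demand. Every nonzero coordinate of a vertex of an assignment polytope is at least $2^{-\mathrm{poly}}$, and this bound does not depend on $\Lambda$. So for a sufficiently large $\Lambda$ of polynomial bit length, a vertex assignment that meets our guarantees does not use $i_0$. We can therefore delete $i_0$ at the end.

Section 3 constructs the set $S$. Section 4 constructs $\Psi$ and proves Theorem 1. Section 5 proves Theorems 3(i) and 4(i), and Sect. 6 proves the three hardness results.

## 3 Bounding the facility costs

Fix $y\ge0$ and parameters $\kappa\ge1$ and $\delta>0$. Let $Z$ consist of the facilities with $2\kappa y_i\ge1$, together with $i_0$ if it is present. Let $M=F\setminus Z$. For $i\in M$, let $R_i$ be the smallest radius for which the set
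$$Q_i=\{k\in M:\ c_{ik}\le R_i,\ u_k\ge u_i\}$$
satisfies $y(Q_i)\ge\delta$. If no such radius exists, call $i$ *isolated* and put $R_i=\Lambda$.

**Lemma 2** *In polynomial time one can find $A\subseteq M$ with $f(A)\le(f\cdot y)/\delta$ such that every non-isolated $i\in M$ has an* anchor *$k\in A$ with $u_k\ge u_i$ and $c_{ik}\le3R_i$.*

*Proof* Give each non-isolated $i$ a variable $\pi_i$, initially zero. Call $k$ *tight* if $\sum_{i:k\in Q_i}\pi_i=f_k$. Process these facilities $i$ in non-decreasing order of $R_i$. In its turn, raise $\pi_i$, possibly by zero, until $Q_i$ contains a tight facility, and call one such facility the *witness* of $i$.

Say that $l$ *pays for* $k$ if $\pi_l>0$ and $k\in Q_l$. Nobody begins to pay for a facility that is already tight. So every $l$ that pays for the witness of $i$ has $R_l\le R_i$.

Scan the witnesses in non-increasing order of size. Add a witness to $A$ unless it shares a payer with a facility already in $A$. Then
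$$f(A)\le\sum_i\pi_i\le\frac1\delta\sum_i\pi_i\,y(Q_i)\le\frac{f\cdot y}{\delta}.$$
If the witness of $i$ is in $A$, it serves as the anchor. Otherwise it shares a payer $l$ with some $k\in A$ of at least its own size. Then $u_k\ge u_i$ and $c_{ik}\le R_i+2R_l\le3R_i$. □

**Lemma 3** *In polynomial time one can find $S\supseteq Z$ with $f(S)\le(2\kappa+1/\delta)(f\cdot y)$ and the following property. Suppose that each non-isolated $i\in M$ holds a load $x_i$ with $\|x_i\|\le\kappa y_iu_i$. Then these loads can be redistributed over $S\cap M$, within the capacities, so that no part of $x_i$ moves farther than $6R_i$.*

*Proof* Open $Z$ and $A$. Fix an anchor for each non-isolated facility. Consider $k\in A$, and number the facilities anchored at $k$ as $1,\dots,m$ in non-decreasing order of distance from $k$. Put $\zeta_l=2\kappa y_l\in[0,1)$.

While $\zeta$ has two fractional coordinates, take the first two. Change them so that $\sum_l\zeta_lu_l$ is preserved and $\sum_l\zeta_lf_l$ does not increase, until one of them is integral. If one fractional coordinate remains at the end, round it down. Open the facilities whose coordinate is 1. They cost at most $2\kappa\sum_{l\le m}f_ly_l$. Since also $f(Z)\le2\kappa\sum_{i\in Z}f_iy_i$, the bound on $f(S)$ follows.

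Consider a prefix $1,\dots,t$. As long as it contains two fractional coordinates, every step takes place inside it and preserves $\sum_{l\le t}\zeta_lu_l$. After that, at most one of its coordinates can change, and that facility has size at most $u_k$. Hence
$$\sum_{l\le t}\|x_l\|\le\sum_{l\le t}\kappa y_lu_l\le\frac{u_k}2+\sum_{l\le t}\zeta_l\frac{u_l}2 \tag{2}$$
for the final vector $\zeta$.

Each facility devotes half of its size to its role as an anchor and half to its role as an opened member of a group. Process $t=1,\dots,m$ in order. By (2), we can divide $x_t$ into scalar multiples of itself and place them at $k$ and at the opened facilities among $1,\dots,t$, so that the norms placed in each half sum to at most that half. Subadditivity shows that all capacities are respected. Each part of $x_t$ moves at most $2c_{tk}\le6R_t$. □

Put $\bar u_i=u_i$ for $i\in Z$ and $\bar u_i=\kappa y_iu_i$ for $i\in M$. Put $s_i=0$ for $i\in Z$ and $s_i=R_i/4$ for $i\in M$. The loads of isolated facilities can be sent to $i_0$. So Lemma 3 shows that every assignment $x$ with $\|x_i\|\le\bar u_i$ for all $i$ satisfies
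$$\mathrm{sc}(S)\le\sum_{i,j}c_{ij}x_{ij}+24\sum_i s_i|x_i| . \tag{3}$$

## 4 Bounding the service costs

We begin with the cut-off function. Let $N\subseteq M$ and $\bar\alpha\ge0$. For a point $v\in F\cup C$ define
$$P(v)=\min\Big(\bar\alpha,\ \min_{i\in N}(2s_i+c_{iv})\Big),\qquad B(v)=\{i\in N:\ 2c_{iv}<P(v)\}.$$
For $O\subseteq F$ define $\theta(v)\in[0,1]$ by
$$\theta(v)P(v)=\min\Big(P(v),\ \min_{o\in O\cap N}2c_{ov}\Big),$$
with $\theta(v)=1$ when $P(v)=0$. A minimum over the empty set is $\infty$. Only $\theta$ depends on $O$; the function $P$ and the sets $B(v)$ do not.

**Lemma 4** *For all points $v,v'$:*

*(a) $y(B(v))<\delta$;*

*(b) $\theta(v)=1$ if $O\cap B(v)=\emptyset$;*

*(c) $P(v)\,|\theta(v)-\theta(v')|\le3c_{vv'}$;*

*(d) $\theta(v)P(v)\le2c_{ov}$ for every $o\in O\cap N$.*

*Proof* Parts (b) and (d) follow from the definition.

For (a), suppose that $y(B(v))\ge\delta$, and let $i$ be a member of $B(v)$ of smallest size. All of $B(v)$ lies at distance less than $P(v)$ from $i$. So $i$ is not isolated and $R_i<P(v)$. But then $P(v)\le R_i/2+c_{iv}<P(v)$, a contradiction.

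For (c), observe that $P$ is 1-Lipschitz and $\theta P$ is 2-Lipschitz, and use
$$P(v)\big(\theta(v)-\theta(v')\big)=\big[\theta(v)P(v)-\theta(v')P(v')\big]+\theta(v')\big[P(v')-P(v)\big].\qquad\square$$

Now let $ab\ge\Delta$, and set $\delta=1/8$ and $\kappa=4(1+a)$. Let $x$ be an assignment that solves
$$\min\ \sum_{i,j}c_{ij}x_{ij}+\sum_i s_i\Big(\frac{|x_i|}{b}+\|x_i\|\Big)\quad\text{subject to}\quad\|x_i\|\le\bar u_i\ \ (i\in F). \tag{4}$$
The term $s_i|x_i|/b$ is the relocation cost in (3), discounted by a factor $24b$. The term $s_i\|x_i\|$ charges for occupied room. Using both terms is what produces the trade-off between $a$ and $b$.

Problem (4) is feasible because of $i_0$. It becomes a linear program when $\|x_i\|$ is replaced by a variable $t_i\ge0$ with $\sum_jp_{rj}x_{ij}\le t_i\le\bar u_i$ for all $r$. An optimal dual solution consists of numbers $\alpha_j$ and $\lambda_{ir},\rho_i\ge0$ with
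$$\alpha_j\le c_{ij}+\frac{s_i}b+\sum_r\lambda_{ir}p_{rj},\qquad\sum_r\lambda_{ir}\le s_i+\rho_i .$$
Dual feasibility and complementary slackness give three facts.

1. For every facility $i$ and every load $z$,
$$\sum_j(\alpha_j-c_{ij})z_j\le\frac{s_i|z|}b+(s_i+\rho_i)\|z\|, \tag{5}$$
with equality for $z=x_i$.
2. If $x_{ij}>0$, then $\alpha_j\ge c_{ij}$. In particular, every $\alpha_j$ is non-negative.
3. If $\rho_i>0$, then $\|x_i\|=\bar u_i$.

Let $N=\{i\in M:\|x_i\|<\bar u_i\}$ and $\bar\alpha=\max_j\alpha_j$. For $i\in N$ we have $\rho_i=0$. Applying (5) to one unit of client $j$ and using (1) gives $\alpha_j\le c_{ij}+2s_i$. Therefore
$$0\le\alpha_j\le P(j)\quad\text{for all }j\in C. \tag{6}$$

Put $X_j=\sum_ic_{ij}x_{ij}$ for $j\in C$, and $Y_i=s_i|x_i|/b+(s_i+\rho_i)\|x_i\|$ for $i\in M$. Define $\Psi$ by
$$4\Psi(y')=\sum_{j\in C}\big(1-4y'(B(j))\big)X_j+\sum_{i\in M}\big(1-y'(B(i))\big)Y_i-(1+a)\sum_{i\in M\setminus N}y'_iu_i(s_i+\rho_i).$$
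This function is affine, non-increasing and computable in polynomial time.

**Lemma 5** *$\Psi(\mathbf 1_O)\le\mathrm{sc}(O)$ for every $O\subseteq F$.*

*Proof* We may assume that $O$ is feasible. Let $x^*$ be an optimal assignment for $O$, let $\theta$ be the cut-off function of $O$, and put $h(v)=|O\cap B(v)|$. We estimate $\Sigma=\sum_jw_j\theta(j)\alpha_j$ in two ways.

First write $\Sigma=\sum_{o,j}x^*_{oj}\theta(j)\alpha_j$. If $o\in O\cap N$, then $\theta(j)\alpha_j\le2c_{oj}$ by (6) and Lemma 4(d). For every other $o\in O$, (6) and Lemma 4(c) give
$$\theta(j)\alpha_j\le\theta(o)(\alpha_j-c_{oj})+4c_{oj}.$$
Apply (5) to $x^*_o$, which has $\|x^*_o\|\le u_o$ and $|x^*_o|/b\le\Delta u_o/b\le au_o$. The sum $\sum_j(\alpha_j-c_{oj})x^*_{oj}$ is at most $\rho_ou_o$ if $o\in Z$, and at most $(1+a)u_o(s_o+\rho_o)$ if $o\in M\setminus N$. Hence
$$\Sigma\le4\,\mathrm{sc}(O)+\sum_{i\in Z}\theta(i)\rho_iu_i+(1+a)\sum_{o\in O\cap(M\setminus N)}u_o(s_o+\rho_o). \tag{7}$$

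Next write $\Sigma=\sum_{i,j}x_{ij}\theta(j)\alpha_j$, and use the identity
$$\theta(j)\alpha_j=\theta(i)(\alpha_j-c_{ij})+\Big[\theta(j)c_{ij}+\big(\theta(j)-\theta(i)\big)(\alpha_j-c_{ij})\Big].$$
When $x_{ij}>0$ we have $0\le\alpha_j-c_{ij}\le P(j)$. If $h(j)=0$, then $\theta(j)=1$ and the bracket is at least $c_{ij}$. Otherwise it is at least $-3c_{ij}$ by Lemma 4(c). In both cases it is at least $(1-4h(j))c_{ij}$.

By facts 1 and 3, the sum $\sum_j(\alpha_j-c_{ij})x_{ij}$ equals $\rho_iu_i$ for $i\in Z$ and $Y_i$ for $i\in M$. Also $\theta(i)\ge1-h(i)$ by Lemma 4(b). Hence
$$\Sigma\ge\sum_{i\in Z}\theta(i)\rho_iu_i+\sum_{i\in M}(1-h(i))Y_i+\sum_j(1-4h(j))X_j. \tag{8}$$
The sums over $Z$ in (7) and (8) cancel, and what remains is the claim. □

*Proof of Theorem 1* For $i\in M\setminus N$ we have $(1+a)y_iu_i=\|x_i\|/4$. So the term of $i$ in the last sum of $4\Psi(y)$, with its factor $1+a$, is at most $Y_i/4$. Lemma 4(a) now gives
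$$4\Psi(y)\ge\frac12\sum_jX_j+\Big(\frac78-\frac14\Big)\sum_{i\in M}Y_i\ge\frac12\Big(\sum_jX_j+\sum_{i\in M}Y_i\Big).$$
By (3),
$$\mathrm{sc}(S)\le\sum_jX_j+24b\sum_{i\in M}Y_i\le192\,b\,\Psi(y).$$
Lemma 3 gives $f(S)\le(16+8a)(f\cdot y)\le24a\,(f\cdot y)$. Together with Lemma 5, this is a $(24a,192b)$-rounding, and Lemma 1 completes the proof. □

## 5 When Δ is unbounded

With one resource the price of a facility is a single number, so we can use a separate cut-off at every price level. This removes the dependence on Δ.

*Proof of Theorem 3(i)* Write $p_j=p_{1j}$, and set $\delta=1/14$ and $\kappa=4$. Let $x$ minimize $V=\sum_{i,j}(c_{ij}+s_i)x_{ij}$ over assignments with $\|x_i\|\le\bar u_i$. An optimal dual solution has $\alpha_j,\rho_i\ge0$ and
$$\alpha_j\le c_{ij}+s_i+p_j\rho_i, \tag{9}$$
with equality when $x_{ij}>0$. Moreover, $\rho_i>0$ implies $\|x_i\|=\bar u_i$. Put $\beta_j=\alpha_j/p_j$ and $\bar\alpha=\max_j\alpha_j$.

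Fix a feasible set $O$. For $t>0$, apply Lemma 4 to $N_t=\{i\in M:2\rho_i<t\}$, obtaining $P_t$, $B_t$ and $\theta_t$. Put $h_t(j)=|O\cap B_t(j)|$.

Suppose that $0<t<\beta_j$. For $i\in N_t$, inequality (9) gives $\alpha_j\le c_{ij}+s_i+\alpha_j/2$. So $P_t(j)\ge\alpha_j/2$, and Lemma 4(c) and (d) yield
$$p_j|\theta_t(j)-\theta_t(i)|\le\frac{6c_{ij}}{\beta_j}\quad(i\in F),\qquad p_j\theta_t(j)\le\frac{4c_{oj}}{\beta_j}\quad(o\in O\cap N_t). \tag{10}$$
Define
$$\alpha'_j=p_j\int_0^{\beta_j}\theta_t(j)\,dt,\qquad\rho'_i=\int_0^{\rho_i}\theta_t(i)\,dt\quad(i\in Z).$$

For $o\in Z$, (9) and (10) give
$$\alpha'_j\le p_j\rho'_o+p_j\max(0,\beta_j-\rho_o)+6c_{oj}\le p_j\rho'_o+7c_{oj}.$$
For $o\in O\cap M$ we have $o\in N_t$ whenever $t>2\rho_o$, so (10) gives $\alpha'_j\le2p_j\rho_o+4c_{oj}$. Summing over an optimal assignment for $O$, we obtain
$$7\,\mathrm{sc}(O)\ge\sum_jw_j\alpha'_j-\sum_{i\in Z}\rho'_iu_i-2\sum_{o\in O\cap M}\rho_ou_o .$$
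If $\rho'_i>0$, then $\rho_i>0$ and hence $u_i=\sum_jp_jx_{ij}$. So the right-hand side equals
$$\sum_{i\in Z}\sum_jx_{ij}(\alpha'_j-p_j\rho'_i)+\sum_{i\in M}\sum_jx_{ij}\alpha'_j-2\sum_{o\in O\cap M}\rho_ou_o . \tag{11}$$

Consider a pair with $x_{ij}>0$. If $\alpha_j=0$, the pair contributes zero to both (11) and $V$, so assume that $\alpha_j>0$. If $i\in Z$, then $p_j(\beta_j-\rho_i)=c_{ij}$, and Lemma 4(b) and (10) give
$$\alpha'_j-p_j\rho'_i\ge p_j\int_{\rho_i}^{\beta_j}(1-h_t(j))\,dt-\frac{6c_{ij}}{\beta_j}\int_0^{\rho_i}h_t(j)\,dt. \tag{12}$$
If $i\in M$, we use
$$\alpha'_j\ge p_j\int_0^{\beta_j}(1-h_t(j))\,dt. \tag{13}$$

Substituting (12) and (13) into (11) gives a non-increasing affine function of $\mathbf 1_O$, which we call $7\Psi$. Thus $\Psi(\mathbf 1_O)\le\mathrm{sc}(O)$. Its coefficients do not depend on $O$. They can be computed in polynomial time because $N_t$ changes at most $|F|$ times.

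When $\Psi$ is evaluated at $y$, each $h_t(j)$ is replaced by $y(B_t(j))<\delta$. The right-hand side of (12) is then at least $(1-7\delta)c_{ij}=c_{ij}/2$. That of (13) is at least $\alpha_j/2=(c_{ij}+s_i+p_j\rho_i)/2$. Finally, $2y_i\rho_iu_i=\rho_i\|x_i\|/2$ for $i\in M$. Hence $7\Psi(y)\ge V/2$.

By (3), $\mathrm{sc}(S)\le24V\le336\,\Psi(y)$, and Lemma 3 gives $f(S)\le22(f\cdot y)$. Lemma 1 completes the proof. □

If capacities may be exceeded slightly, the natural linear program suffices for any number of resources. For the classical problem, a trade-off of this kind is due to Abrams et al. [1]. We use the filtering of [21].

*Proof of Theorem 4(i)* Let $(x,y)$ minimize $f\cdot y+\sum c_{ij}x_{ij}$ over assignments $x$ and vectors $y\in[0,1]^F$ with $x_{ij}\le w_jy_i$ and $\|x_i\|\le u_iy_i$. The value is at most OPT. Apply Lemma 3 with $\kappa=4$ and $\delta=\epsilon/8$. The facility cost is at most $(8+8/\epsilon)(f\cdot y)$.

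Let $m_j=\sum_{i\in M}x_{ij}$. If $m_j\le\epsilon w_j/2$, serve $j$ entirely in $Z$ by scaling up its assignment there. The scaling factor is at most $1+\epsilon$.

Otherwise leave the assignment of $j$ to $Z$ unchanged, and let $\bar c_j=\sum_{i\in M}c_{ij}x_{ij}/m_j$. The facilities of $M$ within distance $2\bar c_j$ of $j$ carry at least $m_j/2$ of its demand. List them in non-decreasing order of size, and take the shortest prefix that carries at least $m_j/4$. Move all of $m_j$ onto this prefix, scaling by at most 4.

A facility $i$ in the prefix and its successors in the list together carry more than $m_j/4$. So their total $y$-value exceeds $\epsilon/8$. Hence $i$ is not isolated and $R_i\le4\bar c_j$.

Every $i\in M$ now has a load of norm at most $4y_iu_i$, and Lemma 3 redistributes these loads within the capacities. Each of the $m_j$ units ends at distance at most $2\bar c_j+24\bar c_j$ from $j$. Thus the service cost grows by a factor of at most 26. □

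## 6 Tight examples

We reduce from Label Cover. An instance is a $D$-regular graph with $n$ vertices and edge set $E$, a set of $L$ labels, and a non-empty set of *admissible* label pairs for each edge. In a *yes*-instance, some labeling of the vertices is admissible on every edge. In a *no*-instance, no labeling is admissible on more than $\eta|E|$ edges.

For every fixed $\eta\in(0,1/2)$ it is NP-hard to distinguish the two cases, with $D,L\le\eta^{-O(1)}$. This is the PCP theorem [5] with parallel repetition [19], applied to the bounded-occurrence formulas of [11]. That construction gives a biregular bipartite graph. Replacing each vertex by as many copies as its degree, and joining all copies of adjacent vertices, makes the graph regular without changing the value.

A *choice* is a pair consisting of a vertex and a label. A *blocking set* of an edge $e$ is a set of choices at the ends of $e$ that contains at least one member of every admissible pair. Blocking sets are non-empty.

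**Lemma 6** *Let $K\ge1$ be an integer and $\eta=1/(256K^2)$. A yes-instance has $n$ choices, one per vertex, that meet every blocking set. In a no-instance, for any set of at most $Kn$ selected choices, at least half of the edges have a blocking set with no selected choice.*

*Proof* The first claim is immediate. For the second, at most $n/8$ vertices have more than $8K$ selected choices, and they touch at most $|E|/4$ edges.

Suppose that more than $|E|/4$ of the other edges have an admissible pair of selected choices. Pick a selected label at random at every vertex that has one. The resulting labeling is admissible on more than $|E|/(256K^2)$ edges in expectation, which is impossible.

So at least half of the edges have no admissible selected pair. For each of them, the unselected choices at its ends form a blocking set. □

In the first construction, a new facility takes a small amount of room off its neighbors and thereby lets them admit a much larger load. Obtaining the same effect from a distant facility would require shipping a very heavy client.

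*Proof of Theorems 2 and 4(ii)* Use Lemma 6 with $K=2a$, and put
$$G=16a,\qquad\Gamma=1024ab,\qquad H=4LG.$$
Create one point, called a *hub*, for every edge and every choice. Distinct hubs are at distance 1. All facilities have size $D$. Every hub contains $H$ facilities of cost zero. The hub of a choice also contains one facility of cost $bDG/a$; opening it *selects* the choice.

Every hub contains a *heavy* client of demand $\Gamma HD$. For each choice $\tau$ at an end of $e$, the hub of $e$ contains a *light* client $(e,\tau)$ of demand $G$. There are three kinds of resources, and rates that are not mentioned are zero.

1. *A common resource.* Light clients use it at rate 1 and heavy clients at rate $1/(2\Gamma)$.
2. *A gate for every hub $h$.* The heavy client of $h$ uses it at rate $1/\Gamma$. The light client $(e,\tau)$ uses it at rate 0 if $h=e$, at rate $1/G$ if $h=\tau$, and at rate 1 otherwise.
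3. *A resource $(e,T)$ for every edge $e$ and blocking set $T$ of $e$.* The clients $(e,\tau)$ with $\tau\in T$ use it at rate 1. The heavy client of $e$ uses it at rate $\frac1\Gamma\big(1-\frac{(|T|-1)G}{HD}\big)\in[0,1/\Gamma]$.

The instance has polynomial size, because $L$ is a constant. All rates are at most 1, so the common resource gives $\Delta\le2\Gamma=2048ab$. Each heavy client consumes $HD$ of its own gate, which is exactly what the free facilities of its hub provide. The clients of hub $e$ consume $HD+G$ of each resource $(e,T)$, which is $G$ too much.

*Yes-instances.* Open the free facilities and select the $n$ choices of Lemma 6. Send $(e,\tau)$ to hub $\tau$ if $\tau$ is selected, and keep every other client at its own hub. Divide the load of each hub evenly among its open facilities.

A selected hub receives light demand $DG$, which uses $D$ of its gate, and its additional facility provides this amount. Each edge hub is relieved of at least $G$ of each of its resources $(e,T)$. In every other resource, apart from its own gate, a hub uses at most $HD/2$ for heavy demand and at most $HD/2$ for light demand. So this solution $O$ is feasible, and $af(O)+b\,\mathrm{sc}(O)\le2bnDG$.

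*No-instances.* We show that every solution costs more than $2bnDG$, even if capacities may be exceeded by a factor $1+\epsilon$ with
$$\epsilon=\frac1{128H(L+D)}.$$
This allowance adds at most $\xi=2\epsilon HD$ to each resource of each hub.

Suppose that some solution costs at most $2bnDG$. It selects at most $2an$ choices. Let $\mu_h$ be the amount of the heavy client of $h$ that is served at other hubs. Then $\mu=\sum_h\mu_h\le2bnDG$.

Call light demand *stray* if it belongs to a client $(e,\tau)$ with $\tau$ unselected and is served outside hub $e$. By Lemma 6, at least $nD/4$ edges have a blocking set $T$ with no selected choice. For each such edge $e$, resource $(e,T)$ forces at least $G-\mu_e/\Gamma-\xi$ stray demand out of its hub.

At a selected hub $h$, stray demand uses the gate of $h$ at rate 1. So that hub holds at most $D+\mu_h/\Gamma+\xi$ of it. At any other hub $h$ the rate is at least $1/G$, so that hub holds at most $G(\mu_h/\Gamma+\xi)$. There are at most $n(L+D)$ hubs. Comparing the stray demand that leaves with the stray demand that can be held gives
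$$\frac{nDG}4\le2anD+\frac{2G\mu}\Gamma+2G\xi\,n(L+D)\le nDG\Big(\frac18+\frac1{16}+\frac1{32}\Big),$$
a contradiction. An $(a,b)$-approximation therefore distinguishes the two cases, which proves Theorem 2.

For Theorem 4(ii), take $a=b=g\ge2$. The allowance above is at least $g^{-c}$ for an absolute constant $c$. For a given small $\epsilon$, choose $g=\lfloor\epsilon^{-1/c}\rfloor$. □

With two resources we cannot give each hub its own gate. We use instead the vectors $(q^\chi,q^{-\chi})$ for $\chi=1,2,\dots$. At most a fraction $1/q$ of one such vector fits inside any other, so they can serve as addresses. The same addresses can be reused in distant parts of the metric.

*Proof of Theorem 3(ii)* Fix an integer $g\ge1$ and use Lemma 6 with $K=4g$. Call each pair $(e,T)$, with $T$ a blocking set of $e$, an *element*. It is *covered* by the choices in $T$. Let $m$ be the number of elements, and put $\nu=4^{-L}/2$. In a yes-instance, $n$ choices cover all elements. In a no-instance, any $4gn$ choices leave at least $|E|/2\ge\nu m$ elements uncovered. The incidence graph of elements and choices has bounded degree.

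*The metric.* Fix an integer $\ell>8g/\nu$. Give the edges of the incidence graph length 1. Whenever a choice $\tau$ covers an element $\sigma$, attach a new leaf, the *port* $(\tau,\sigma)$, to $\tau$ by an edge of length $1/W$. The number $W$ is chosen below. Use shortest-path distances truncated at $\ell$, and call two points *near* if their distance is less than $\ell$.

There is a constant $Q$, independent of $W$, such that at most $Q$ points are near any given point. Color the elements with a constant number $\bar\chi$ of colors $1,\dots,\bar\chi$, so that distinct elements within $\ell+1$ edges of each other have different colors. Put $q=4Q$ and $W=Q\ell\,q^{\bar\chi+1}$.

*Facilities and clients.* All facilities have size 1. At each choice there is one facility of cost $m/n$. Let $\sigma$ be an element of color $\chi$. At $\sigma$ there is a client of demand 1 with rates $(q^\chi,q^{-\chi})$. Each port $(\tau,\sigma)$ is also said to have color $\chi$. It contains $q^\chi$ free facilities and two clients that use only the second resource:

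- a *key*, with rate $1/W$ and total consumption $q^{-\chi}$;
- a *filler*, with rate $1/W^2$ and total consumption $q^\chi-q^{-\chi}$.

Together they exhaust the second resource of the port.

*Yes-instances.* Open the free facilities and those at the $n$ covering choices. For each element $\sigma$, pick an opened choice $\tau$ that covers it. Move the key of port $(\tau,\sigma)$ to $\tau$, at cost at most 1. Serve the client of $\sigma$ at that port, at cost at most 2. The facility at $\tau$ receives at most $Q$ keys, each of consumption at most $1/q$, so it is not overloaded. The total cost is at most $4m$.

*No-instances.* A solution of cost at most $4gm$ opens at most $4gn$ choices, so at least $\nu m$ elements are uncovered. Let $\sigma$ be one of them, of color $\chi$. If at least half of its demand travels distance $\ell$, its client pays at least $\ell/2$.

Otherwise some point near $\sigma$ receives at least $1/(2Q)=2/q$ of its demand. This uses at least $2q^{\chi-1}$ of the first resource and at least $2q^{-\chi-1}$ of the second. The first resource rules out a choice and a port of lower color. Two cases remain.

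1. *The point is a port of higher color.* Its filler leaves at most $q^{-\chi-1}$ of the second resource free. So filler demand at least $W^2q^{-\chi-1}$ leaves the port and travels at least $1/W$.
2. *The point is a port of color $\chi$.* By the coloring it is a port $(\tau,\sigma)$ of $\sigma$ itself, so $\tau$ is not opened. The ports of $\tau$ have no spare second resource. Hence demand at least $Wq^{-\chi-1}$ of their keys and fillers travels distance at least 1.

In both cases the clients at the ports of some choice near $\sigma$ pay at least $Wq^{-\bar\chi-1}=Q\ell$. At most $Q$ elements are near that choice, so $\sigma$ can be charged $\ell$ without using any cost twice. Every uncovered element thus accounts for at least $\ell/2$. The total cost is at least $\nu m\ell/2>4gm$, a contradiction. A $g$-approximation therefore distinguishes the two cases. □

## 7 Conclusions

For divisible demands and proportional capacity vectors, the approximability of metric facility location with hard packing constraints is $\Theta(\sqrt\Delta)$, unless P = NP. The lower bound uses many resources. We do not know the right dependence on Δ for two resources, nor whether $O(\sqrt d)$ is best possible when shipping costs are proportional to size. The exponent of $1/\epsilon$ in Theorem 4 is also open. Finally, our algorithms for exact capacities use the ellipsoid method and have large constants. It would be useful to know whether some local search, with moves richer than those of [3], attains the same bounds.

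## References

1. Abrams, Z., Meyerson, A., Munagala, K., Plotkin, S.: On the integrality gap of capacitated facility location. Technical Report CMU-CS-02-199, Carnegie Mellon University (2002)
2. Ageev, A.A., Sviridenko, M.I.: Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim. **8**(3), 307–328 (2004)
3. Aggarwal, A., Louis, A., Bansal, M., Garg, N., Gupta, N., Gupta, S., Jain, S.: A 3-approximation algorithm for the facility location problem with uniform capacities. Math. Program. **141**, 527–547 (2013)
4. An, H.-C., Singh, M., Svensson, O.: LP-based algorithms for capacitated facility location. SIAM J. Comput. **46**(1), 272–306 (2017)
5. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**(3), 501–555 (1998)
6. Bansal, M., Garg, N., Gupta, N.: A 5-approximation for capacitated facility location. In: Proceedings of the 20th European Symposium on Algorithms, pp. 133–144 (2012)
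7. Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms, pp. 106–115 (2000)
8. Chudak, F.A., Williamson, D.P.: Improved approximation algorithms for capacitated facility location problems. Math. Program. **102**(2), 207–222 (2005)
9. Dabas, R.: A constant-factor approximation for capacitated facility location with outliers. arXiv:2611.04094 (2026)
10. Dai, H., Li, S.: Simpler algorithms for capacitated $k$-median with $(1+\epsilon)$-violations using new inequalities. arXiv:2610.23348 (2026)
11. Feige, U.: A threshold of ln $n$ for approximating set cover. J. ACM **45**(4), 634–652 (1998)
12. Friggstad, Z., Wu, P.: Facility location with customer incompatibilities. arXiv:2611.00604 (2026)
13. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
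14. Jain, K., Vazirani, V.V.: Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. J. ACM **48**(2), 274–296 (2001)
15. Kao, M.-J.: Improved LP-based approximation algorithms for facility location with hard capacities. arXiv:2102.06613 (2021)
16. Korupolu, M.R., Plaxton, C.G., Rajaraman, R.: Analysis of a local search heuristic for facility location problems. J. Algorithms **37**(1), 146–188 (2000)
17. Lund, C., Yannakakis, M.: On the hardness of approximating minimization problems. J. ACM **41**(5), 960–981 (1994)
18. Pál, M., Tardos, É., Wexler, T.: Facility location with nonuniform hard capacities. In: Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science, pp. 329–338 (2001)
19. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**(3), 763–803 (1998)
20. Shmoys, D.B., Swamy, C., Levi, R.: Facility location with service installation costs. In: Proceedings of the 15th ACM-SIAM Symposium on Discrete Algorithms (2004)
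21. Shmoys, D.B., Tardos, É., Aardal, K.: Approximation algorithms for facility location problems. In: Proceedings of the 29th ACM Symposium on Theory of Computing, pp. 265–274 (1997)
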